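\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Infinite Markov Order of Time-Averaged Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Order determination for a Markov decision process presumes that a finite order exists. In applications, however, the state is often an average over the decision period, such as hourly mean glucose. We ask whether such states can have a finite order at all, and what the signal statistic of Ye, Zhu and Zhu reports when they do not. We first prove that exact averages of an irreducible finite-state chain never have a finite order, whatever the rates and the nonconstant observable. The same holds, under a density condition, for reversible dynamics on a general state space. In that case more is true: a time-symmetric record with a finite order cannot depend on any lagged state. An irreversible diffusion whose averages have order two shows that finiteness and reversibility cannot both be dropped. For finite hidden systems satisfying a positivity condition, we then determine the decay of the signal up to constant factors. Under reversibility the signal curve converges along even and along odd orders. If the decay rate is below the selection threshold, the ridge alone produces the pattern of a true order, at a location that grows logarithmically as the ridge shrinks.
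\end{abstract}

\section{Introduction}

Reinforcement learning methods usually treat the recorded state as a sufficient summary of the past. When it is not, a common remedy is to append the last few states and actions, which gives a Markov decision process (MDP) of higher order. The order can be selected with the tests of \citet{chen}, \citet{shi} and \citet{zhou}. \citet{ye} estimate it directly. They measure the violation of the $k$-order Markov assumption by a number $R^{(k)}$ and locate the last sharp drop in the ratios $R^{(k)}/R^{(k-1)}$.

The consistency of such an estimator is a statement about processes that have a finite order. In the application of \citet{ye}, the estimate is two, and the state consists of hourly summaries, among them the hourly average of a glucose monitor. This suggests two questions. Can the period averages of a Markov system have order two, or any other finite order? If they cannot, what does the curve of ratios look like?

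Earlier answers to the first question mainly concern linear or generic systems. Averaging an autoregression creates moving-average terms \citep{working,amemiya}, and integrated diffusions are accordingly treated as non-Markov data \citep{ditlevsen}. For functions of a finite discrete-time chain, \citet{gurvits} give algebraic criteria for the Markov property and show that it is exceptional. \citet{burke} characterize the first-order property for functions of a reversible chain. These results do not exclude a nonlinear system whose rates happen to make its averages Markov of some higher order. For the second question, the closest results concern the memory of hidden Markov models. They give exponential upper bounds \citep{birch,travers} or almost sure exponents \citep{atar,collet}. Neither determines the ratio of two consecutive mean-square errors, which is the quantity the estimator uses.

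We rule out every finite order, with no exceptional parameters, for two classes of hidden dynamics: finite-state chains and reversible processes. The proof for the first class examines periods in which the average is nearly extreme. The proof for the second turns conditional covariances into the moments of a measure on the real line. We then obtain two-sided asymptotics for $R^{(k)}$, a ratio limit theorem, and the resulting behavior of the estimator. To our knowledge, these results are new.

Section~\ref{sec:order} describes the model and settles the existence of an order. Section~\ref{sec:signal} studies the signal curve. Section~\ref{sec:examples} tests the assumptions on three explicit models, and Section~\ref{sec:data} returns to the glucose data. Proofs are collected in the appendices.

\section{Ruling Out a Finite Order}\label{sec:order}

\subsection{The Observation Model}

At times $t=0,1,\ldots$ we observe $X_t=(S_t,A_t)$, where $S_t\in\mathbb R^p$ is called the record and $A_t$ belongs to a finite set of scalar actions. Write $X_s^t=(X_s,\ldots,X_t)$. The system has a hidden state $Y_t$ in a Polish space $\mathbb Y$. Given the whole past, with $(Y_t,A_t)=(y,a)$, the pair $(S_{t+1},Y_{t+1})$ has law $\mathcal K_a(y,ds,dy')$. The action $A_t$ is drawn by a policy $\pi$ that sees only $(X_0^{t-1},S_t)$. In the main examples, $Y$ runs in continuous time, action $A_t$ is in force on $[t,t+1]$, and $S_{t+1}$ summarizes the path over this period.

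The observed process has a \emph{finite order} if, for some $k\ge1$,
\begin{equation}\label{eq:order}
S_{t+1}\perp X_0^{t-k}\mid X_{t-k+1}^t\qquad\text{for all }t\ge k.
\end{equation}
The least such $k$ is its order. Conditions (C1)--(C5) below are stated for a single action $a$. The first is an overlap condition.

\begin{itemize}
\item[(C1)] After every history, the policy chooses $a$ with positive probability.
\end{itemize}

\subsection{Finitely Many Hidden States}

\begin{theorem}\label{thm:finite}
Let $\mathbb Y$ be finite. Suppose that some action satisfies (C1) and that, under this action, $Y$ is an irreducible continuous-time Markov chain. If $f:\mathbb Y\to\mathbb R^p$ is not constant and
\[
S_{t+1}=\int_0^1 f(Y_{t+u})\,du,
\]
then the observed process has no finite order.
\end{theorem}

The function $f$ may merge hidden states, or it may be so informative that the record lists the time spent in every state. The mechanism is as follows. A nearly extreme average means that the chain stayed at an extreme value of $f$ apart from brief excursions. A long run of such records can be explained by complete excursions inside each period, or by excursions that straddle the ends of periods. The second explanation is never negligible, so no window of records makes the earlier history irrelevant.

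\subsection{Reversible Hidden Dynamics}

On a general hidden space we use the following conditions.

\begin{itemize}
\item[(C2)] There is a probability measure $m_a$ such that $m_a(dy)\mathcal K_a(y,ds,dy')$ is unchanged when $y$ and $y'$ are exchanged.
\item[(C3)] Given $(Y_t,A_t)=(y,a)$, the next record has a density $p_a(s\mid y)$ with respect to a $\sigma$-finite measure $\lambda$, and $\sup_y p_a(s\mid y)<\infty$ for every $s$.
\item[(C4)] For every $t$, the law of $Y_t$ has a density in $L^2(m_a)$.
\end{itemize}

Condition (C2) holds when the dynamics under $a$ satisfy detailed balance and the record is unchanged by reversing the path within the period. Ergodic scalar diffusions, Langevin diffusions of gradient type and ergodic birth--death chains are reversible. The record can be a mean, a maximum, a time in range or a mid-period reading, with or without sensor noise. Each action may have its own equilibrium, and the process under feedback need not be reversible. Condition (C3) holds if $\mathbb Y$ is finite, or if the record includes additive noise with a bounded density. Condition (C4) holds if $Y_0$ starts from one of the equilibria and their mutual density ratios are bounded.

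\begin{theorem}\label{thm:rigid}
Suppose that every action satisfies (C1)--(C4). If the observed process has a finite order, then
\[
S_{t+1}\perp (X_0^{t-2},S_{t-1})\mid (A_{t-1},S_t,A_t)\qquad\text{for all }t\ge1.
\]
In particular, with a single action the order is either one or infinite.
\end{theorem}

Thus appending lagged states either is unnecessary or never restores the Markov property. The lagged action cannot be removed from the conclusion: for the exact mid-period reading $S_{t+1}=Y_{t+1/2}$, both $A_{t-1}$ and $A_t$ act between two readings.

For averages, the first alternative can be excluded as well.

\begin{itemize}
\item[(C5)] Under $a$, the hidden state is a measurable continuous-time Markov process whose semigroup on $L^2(m_a)$ is strongly continuous, self-adjoint and ergodic. The law of $Y_0$ is absolutely continuous with respect to $m_a$. One coordinate of $S_{t+1}$ is
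\[
U_{t+1}=\int_0^1 f(Y_{t+u})\,\alpha(du)+\varepsilon_{t+1}.
\]
Here $f\in L^2(m_a)$ is not constant, $\alpha\neq\delta_{1/2}$ is a probability measure symmetric about $1/2$, and $\varepsilon_{t+1}$ is a fresh independent error. In equilibrium, $\Var U_1\le \Var f(Y_0)$.
\end{itemize}

The last inequality says that the record is no more variable than the quantity it measures. Without sensor error it follows from Jensen's inequality. The weight $\alpha$ may be uniform, or it may describe the mean of twelve symmetrically placed readings.

\begin{theorem}\label{thm:reversible}
If some action satisfies (C1)--(C3) and (C5), then the observed process has no finite order.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:rigid} has a Gaussian relative in mathematical physics, where higher-derivative propagators are known to conflict with reflection positivity \citep{arici}. That argument inspects the poles of a covariance. The covariance of a nonlinear process does not determine its order, so we work with conditional covariances along a repeated record.
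\end{remark}

\section{Signal Function and Statistic without a True Order}\label{sec:signal}

Let the process now be stationary, and extend it to negative times. Put $e_\mu=\exp(i\mu^\top S_{k+1})$. The violation measures of \citet{ye} can be written as
\begin{align*}
\Gamma^{(k,q)}(\mu,\nu)&=\E\Big|\E\big[\{e_\mu-\E(e_\mu\mid X_1^k)\}\exp(i\nu^\top X_{-q})\,\big|\,X_{1-q}^k\big]\Big|^2,\\
R^{(k)}&=\max_{0\le q\le Q}\ \sup_{\mu,\nu}\Gamma^{(k,q)}(\mu,\nu),
\end{align*}
with $R^{(0)}=1$. We keep $Q$ fixed. When $\mathbb Y$ is finite, write $\mathcal K_a(y,ds,\{y'\})=M_a(s)_{yy'}\lambda(ds)$.

\begin{itemize}
\item[(C6)] The space $\mathbb Y$ is finite, the process is stationary, and $A_t\sim\pi(\cdot\mid S_t)$. For some $\kappa\in(0,1)$ and all arguments, $\pi(a\mid s)\ge\kappa$ and $M_a(s)_{yy'}\ge\kappa M_a(s)_{y''y'}$.
\end{itemize}

The matrix inequality holds whenever the hidden continuous-time chain is irreducible under every action and the record ignores an initial stretch of the period. It therefore covers means of finitely many interior readings, with arbitrary sensor noise.

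\begin{theorem}\label{thm:signal}
Suppose that (C6) holds and the observed process has no finite order. There are $\rho\in(0,1)$ and an integer $r\ge0$, not depending on $Q$, with the following properties.
\begin{enumerate}
\item For every sufficiently large $Q$, the sequence $R^{(k)}/(k^r\rho^k)$, $k\ge1$, is bounded away from zero and infinity.
\item If almost every $M_a(s)$ is diagonalizable with real eigenvalues, then for every $Q\ge2$ there are $C_0,C_1>0$ such that
\[
R^{(k)}=\{C_{k\bmod 2}+o(1)\}\,k^r\rho^k .
\]
\item If these eigenvalues are also nonnegative, then $C_0=C_1$, and hence $R^{(k)}/R^{(k-1)}\to\rho$.
\end{enumerate}
\end{theorem}

Part 2 applies under (C2) with strictly positive $m_a$, since $M_a(s)$ is then self-adjoint on $L^2(m_a)$. Part 3 applies to the usual partially observed MDP in which $S_t$ is emitted from $Y_t$ and the transitions $P_a=e^{L_a}$ have irreducible reversible generators. There $M_a(s)=P_aD_s$ with $D_s$ diagonal and nonnegative, and this matrix is similar to $P_a^{1/2}D_sP_a^{1/2}$.

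We turn to the estimator. Let $\Pi^{(k)}\ge0$ estimate $R^{(k)}$ for $1\le k\le K$, and let $\Pi^{(0)}=1$. Given a ridge $c$, a power $\eta>0$ and a threshold $\tau\in(0,1)$, \citet{ye} use
\[
\tilde\Omega^{(k)}=\frac{(\Pi^{(k)})^\eta+\tilde c}{(\Pi^{(k-1)})^\eta+\tilde c},\qquad
\tilde c=c\max_{1\le k\le K}(\Pi^{(k)})^\eta,\qquad
\hat k_\tau=\max\{k\le K:\tilde\Omega^{(k)}\le\tau\}.
\]
We set $\hat k_\tau=0$ if no index qualifies. Let $k_c$ be the largest $k$ with $(k^r\rho^k)^\eta\ge c$.

\begin{theorem}\label{thm:estimator}
In the setting of Theorem~\ref{thm:signal}(2), suppose that as the sample grows,
\[
c\to0,\qquad K/\ln(1/c)\to\infty,\qquad \max_{k\le K}|\Pi^{(k)}-R^{(k)}|=o_p(c^{1/\eta}).
\]
If $\rho^\eta<\tau$, then $\hat k_\tau=k_c+O_p(1)$, and so
\[
\frac{\hat k_\tau}{\ln(1/c)}\longrightarrow\frac1{\eta\ln(1/\rho)}\quad\text{in probability}.
\]
If $\rho^\eta>\tau$ and $C_0=C_1$, then $\hat k_\tau=O_p(1)$.
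\end{theorem}

\begin{remark}
In the first case the curve dips below $\tau$ shortly before $k_c$ and settles at one afterwards. This is also the pattern that identifies a true order. It appears even with $\Pi^{(k)}=R^{(k)}$, so it is not caused by estimation error. The accuracy requirement can be met by any estimators that are consistent for each fixed $k$, provided $c$ decreases and $K$ increases slowly enough.
\end{remark}

\section{Examples}\label{sec:examples}

The following three models have a single action. Each shows that one assumption is needed. The calculations are exact and appear in Appendix~\ref{app:examples}.

\medskip\noindent\textbf{Model 1.} The observable is a weighted sum of an Ornstein--Uhlenbeck process and the velocities of two noisy damped oscillators, all independent. For suitable parameters, its exact period averages satisfy
\[
S_t=\tfrac45S_{t-2}+\varepsilon_t
\]
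with independent Gaussian errors. This is the scalar case of the first simulation model of \citet{ye}. The hidden system is an ergodic five-dimensional linear diffusion, and (C3) holds. Hence order two is possible for a system that is neither finite nor reversible.

\medskip\noindent\textbf{Model 2.} The record is the period average of an Ornstein--Uhlenbeck process plus Gaussian sensor noise. For one value of the noise variance, it is an autoregression of order one. Hence the first alternative in Theorem~\ref{thm:rigid} occurs for noisy averages, and the variance restriction in (C5) cannot be omitted.

\medskip\noindent\textbf{Model 3.} The $Y_t$ are independent and uniform on $[0,1]$, and $S_{t+1}$ consists of the minimum and maximum of $Y_t$ and $Y_{t+1}$. Conditions (C1), (C2) and (C4) hold, and the order is exactly two. Hence Theorem~\ref{thm:rigid} fails without (C3).

\section{Implications for Real Data}\label{sec:data}

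The model that \citet{ye} fit to the OhioT1DM data has fully randomized actions and coefficient $-0.377$ on the second lag of glucose. By Theorem~\ref{thm:rigid}, it is not the exact law of any record satisfying (C2)--(C4). By Theorem~\ref{thm:finite}, it is not the law of exact averages of an irreducible finite-state chain. It may still be a good approximation, and we do not claim that glucose dynamics belong to either class.

When no finite order exists, a selected order describes how much memory a procedure can resolve. Different procedures may then disagree without either being faulty. For instance, \citet{shi} select order four from hourly data on six of the patients. Theorem~\ref{thm:estimator} suggests recomputing $\hat k_\tau$ over a range of ridges above the noise level. A true order stays fixed as the ridge shrinks, whereas an order created by the ridge moves linearly in $\ln(1/c)$.

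\section{Discussion}

Period averages have infinite Markov order for finite-state and for reversible hidden dynamics, under the stated conditions. For finite hidden systems satisfying (C6), the signal of an infinite-order process decays like $k^r\rho^k$, and the rate $\rho$ takes the place of the order as a description of memory.

Several cases remain open. Theorem~\ref{thm:finite} concerns averages without sensor noise. Theorem~\ref{thm:signal} needs (C6), which allows means of interior readings but excludes exact full-period averages and infinite hidden spaces. Finally, (C1) excludes nonconstant deterministic feedback, which can prevent the long runs of one action used in our proofs.

\appendix
\section{Technical Proof}

\subsection{Two Lemmas}

\begin{lemma}\label{lem:policy}
(a) Let $\pi'$ be a policy, possibly time-dependent, that after each history uses only actions of positive probability under $\pi$. Any version of the conditional law of $S_{t+1}$ given $X_0^t$ under $\pi$ is also a version under $\pi'$.

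(b) Suppose that \eqref{eq:order} holds, that $a$ satisfies (C1) and (C3), and that under the constant action $a$ the law of $Y_t$ converges in total variation to an invariant law $m_a$. Then the stationary record sequence under $a$ is Markov of order at most $k$.
\end{lemma}

\begin{proof}
The likelihood ratio of $(X_0^t,S_{t+1})$ under the two policies is a product of ratios of action probabilities. It is a function of $X_0^t$, which proves (a).

By (a), property \eqref{eq:order} persists under the constant action. The density of any block $(S_{t+1},\ldots,S_{t+n})$ therefore satisfies $p(u,w,s)p(w)=p(u,w)p(w,s)$, where $s$ is its last record and $w$ the preceding $k$. As $t\to\infty$, these densities converge in $L^1$ to the stationary ones. Passing to an almost everywhere convergent subsequence proves (b).
\end{proof}

\begin{lemma}\label{lem:diagonal}
Let $z\mapsto N(z)$ be a measurable map from a $\sigma$-finite measure space to a separable metric space, and let $h$ be continuous on the $j$-fold product of the latter. If $h(N(z_1),\ldots,N(z_j))=0$ for almost every $(z_1,\ldots,z_j)$, then $h(N(z),\ldots,N(z))=0$ for almost every $z$.
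\end{lemma}

\begin{proof}
By separability, for almost every $z$ each neighborhood of $N(z)$ has a preimage of positive measure. If $h(N(z),\ldots,N(z))\ne0$ at such a point, then $h$ is nonzero on a product of such neighborhoods, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

Suppose that \eqref{eq:order} holds. By Lemma~\ref{lem:policy}(b), we may take a single action, with generator $L$, and start from its stationary law, a positive row vector $m$.

\medskip\noindent\emph{Step 1: records near an extreme value.}
Translate $f$ so that $0$ is a vertex of the convex hull of its values. Choose a linear functional $\psi$ with $\psi(f(y))\ge1$ whenever $f(y)\ne0$. Call $y$ \emph{low} if $f(y)=0$ and \emph{high} otherwise.

A \emph{skeleton} $\gamma=(y_0,\ldots,y_n)$ is a possible sequence of states visited in one period. Given the initial state $y_0$, its holding times have the sub-probability density
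\[
\prod_{i=1}^nL_{y_{i-1}y_i}\exp\Big(\sum_{i=0}^n t_iL_{y_iy_i}\Big)
\]
on the simplex $\sum t_i=1$, and the record is $\sum t_if(y_i)$. A record with $0<\psi(s)<1$ can come only from a \emph{mixed} skeleton, one with both low and high entries. For a mixed $\gamma$, let $v(\gamma)$ be its number of high entries. Let $C(\gamma)$ be the set of strictly positive combinations of their $f$-values, and let $V(\gamma)$ be its linear span.

On $\{0<\psi<1\}$, the contribution of $\gamma$ has a density with respect to Lebesgue measure on $V(\gamma)$. It is obtained by integrating first over the low holding times, and then over the polytope of high holding times that produce the given record. The high times sum to less than one throughout this polytope. The density is thus continuous on $C(\gamma)$ and zero outside its closure. Rescaling the high times by $\epsilon$ shows that its value at $\epsilon e$, for $e\in C(\gamma)$, is
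\begin{equation}\label{eq:skeleton}
\epsilon^{v(\gamma)-\dim V(\gamma)}\{c_\gamma(e)+o(1)\},\qquad c_\gamma(e)>0,\qquad \epsilon\downarrow0.
\end{equation}
The volumes of the two domains of integration bound the factor in braces by
\[
\frac{C^n}{(v(\gamma)-\dim V(\gamma))!\,(n-v(\gamma))!},
\]
with a constant $C$ that is locally uniform in $e$. Hence sums over skeletons converge locally uniformly, and their order in $\epsilon$ is determined by the least exponent that occurs.

Let $V\ne\{0\}$ be spanned by values of $f$. Call $s\in V$ \emph{regular in $V$} if every subspace spanned by values of $f$ that contains $s$ contains $V$. Regular points form an open cone of full measure in $V$. They avoid the relative boundaries of all $C(\gamma)$ with $V(\gamma)=V$. For a regular $s$ with $0<\psi(s)<1$, let $M(s)_{yy'}$ be the sum of the densities of all mixed skeletons from $y$ to $y'$ with $V(\gamma)=V$. This matrix is continuous on such points of $V$.

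For a value $I$ of $f$, let $H_I$ be the coordinate projection onto $\{f=I\}$. A skeleton that visits two values of $f$ contributes no atom. The matrix of the atom at $I$ is therefore
\[
M(I)=H_I\exp(H_ILH_I).
\]
Call the matrices $M(s)$ and $M(I)$ \emph{letters}. Point masses and Lebesgue measures on distinct nonzero subspaces are mutually singular. Consequently $mM(s_1)\cdots M(s_n)\one$ is the joint density of consecutive records at these points.

\medskip\noindent\emph{Step 2: consequences of a finite order.}
Let $\mathcal A$ be the unital algebra generated by the letters. Past and future records are independent given $k$ or more consecutive records, so
\begin{equation}\label{eq:factor}
(mUNU'\one)(mN\one)=(mUN\one)(mNU'\one)
\end{equation}
whenever $N$ is a product of at least $k$ letters and $U,U'$ are products of letters. The identity holds first almost everywhere, and then everywhere by continuity. By bilinearity it holds for all $U,U'\in\mathcal A$.

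Both sides of \eqref{eq:factor} are linear in $N\otimes N$. The matrix $M(I)\otimes M(I)$ is invertible on the range of $H_I\otimes H_I$ and vanishes on its kernel. By the Cayley--Hamilton theorem, $H_I\otimes H_I$ is a linear combination of its powers with exponents at least $k$. Hence \eqref{eq:factor} also holds for $N=H_I$. The same reasoning gives $H_I\in\mathcal A$.

For $U\in\mathcal A$, define a matrix indexed by the values of $f$ by
\[
[U]_{IJ}=\frac{mH_IUH_J\one}{mH_I\one}.
\]
Equation \eqref{eq:factor} with $N=H_J$ gives
\begin{equation}\label{eq:glue}
[UH_JU']_{II'}=[U]_{IJ}[U']_{JI'}.
\end{equation}
Summing over $J$ yields $[UU']=[U][U']$. Now apply \eqref{eq:factor} with $N=M(s)^k$, $U=H_I$ and $U'=H_J$. It shows that $[M(s)]^k$ has rank at most one; if $mN\one=0$, this is immediate because $N=0$. So $[M(s)]$ has at most one nonzero eigenvalue, counted with multiplicity, and
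\begin{equation}\label{eq:trace}
\tr\big([M(s)]^j\big)=\big(\tr[M(s)]\big)^j\qquad\text{for all }j\ge1.
\end{equation}

\medskip\noindent\emph{Step 3: a shortest excursion contradicts \eqref{eq:trace}.}
An \emph{excursion} is a skeleton with low endpoints and a nonempty interior of high states. One exists by irreducibility. Choose one with the least number $\ell$ of high entries, and let $I_1,\ldots,I_\ell$ be their $f$-values. Choose $t_1,\ldots,t_\ell>0$ such that each of
\[
e=\sum_{j=1}^\ell t_jI_j,\qquad e_i'=\sum_{j>i}t_jI_j,\qquad e_i''=\sum_{j\le i}t_jI_j\qquad(1\le i<\ell)
\]
is regular in the span of its terms. Almost every choice works. Denote these spans by $V,V_i',V_i''$. Put $G=[M(\epsilon e)]$, $h=\epsilon^{\ell-\dim V}$ and $I_0=I_{\ell+1}=0$. We claim that, for some $c>0$ and as $\epsilon\downarrow0$,
\begin{equation}\label{eq:claims}
G_{00}=O(h),\qquad G_{II}=o(h)\ \ (I\ne0),\qquad G_{I_{i+1}I_i}\ge ch\ \ (0\le i\le\ell).
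\end{equation}

The first claim follows from \eqref{eq:skeleton}, because a mixed skeleton with low endpoints contains an excursion.

For the second, \eqref{eq:glue} gives $(G_{II})^j=[(M(\epsilon e)H_I)^j]_{II}$. This is a sum over chains of $j$ mixed skeletons joined at high states. The $j-1$ junctions lie in distinct complete excursions, and each junction state is counted in both adjacent skeletons. The chain thus has at least $(j-1)(\ell+1)$ high entries. For $j=\ell+2$ this number is $j\ell+1$, so $(G_{II})^j=O(\epsilon h^j)$.

The third claim for $i=0$ and $i=\ell$ follows by deleting the first or the last state of the chosen excursion. Let $1\le i<\ell$. The final and initial parts of that excursion give
\[
[M(\epsilon e_i')]_{I_{i+1}0}\,[M(\epsilon e_i'')]_{0I_i}\ge c\,\epsilon^{\ell-\dim V_i'-\dim V_i''}.
\]
By \eqref{eq:glue}, the left side equals $[M(\epsilon e_i')H_0M(\epsilon e_i'')]_{I_{i+1}I_i}$. By \eqref{eq:skeleton}, there must be a skeleton $\gamma'$ from $\{f=I_{i+1}\}$ to a low state, and a skeleton $\gamma''$ from that same state to $\{f=I_i\}$, with
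\[
V(\gamma')=V_i',\quad V(\gamma'')=V_i'',\quad e_i'\in C(\gamma'),\quad e_i''\in C(\gamma''),\quad v(\gamma')+v(\gamma'')\le\ell .
\]
Their concatenation is a mixed skeleton with span $V$ and at most $\ell$ high entries. Its cone contains $e=e_i'+e_i''$. This proves the third claim.

The matrix $G$ is nonnegative. Keeping only the constant walk at $0$ and the closed walk $0,I_\ell,\ldots,I_1,0$, we obtain
\[
\tr(G^{\ell+1})\ge (G_{00})^{\ell+1}+(ch)^{\ell+1}.
\]
But \eqref{eq:claims} also gives $(\tr G)^{\ell+1}=(G_{00})^{\ell+1}+o(h^{\ell+1})$. This contradicts \eqref{eq:trace}. \qed

\subsection{Proof of Theorem~\ref{thm:rigid}}

Fix an action $a$. Disintegrate the measure in (C2) as $\lambda(ds)J_s(dy,dy')$. For almost every $s$, the measure $J_s$ is symmetric with marginals $p_a(s\mid y)m_a(dy)$. By the Cauchy--Schwarz inequality,
\[
\langle g,M(s)h\rangle=\int g(y)h(y')J_s(dy,dy')
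\]
defines a self-adjoint operator on $L^2(m_a)$ of norm at most $\sup_yp_a(s\mid y)$. For $w=(s_1,\ldots,s_j)$, write $M_w=M(s_1)\cdots M(s_j)$.

Fix also $t\ge0$, an action $a'$, a bounded real function $G$ of $(X_0^{t-1},S_t)$, and a bounded real function $F$ of one record. Let $g$ and $g_0$ be the densities of $\E[G;Y_t\in\cdot\,]$ and $\Pr(Y_t\in\cdot\,)$ with respect to $m_a$. Both belong to $L^2(m_a)$ by (C4). Let $\beta(y)=\int F(s)\mathcal K_{a'}(y,ds,\mathbb Y)$.

Let $\pi_j$ be the policy that follows $\pi$ before time $t$, then plays $a$ exactly $j$ times, and then plays $a'$. Under $\pi_j$, the block $W=(S_{t+1},\ldots,S_{t+j})$ has density $p(w)=\langle g_0,M_w1\rangle$, and
\begin{align*}
D(w)&:=\langle g,M_w\beta\rangle\langle g_0,M_w1\rangle-\langle g,M_w1\rangle\langle g_0,M_w\beta\rangle\\
&\phantom{:}=p(w)^2\Cov\{G,F(S_{t+j+1})\mid W=w\}
\end{align*}
almost everywhere. By \eqref{eq:order} and Lemma~\ref{lem:policy}(a), $D(w)=0$ almost everywhere whenever $j\ge k$.

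Bounded sets of operators on a separable Hilbert space are separable and metrizable in the strong topology, and multiplication is continuous on them. Apply Lemma~\ref{lem:diagonal} on each set $\{s:\|M(s)\|\le n\}$. For almost every $s$, we obtain $D(s,\ldots,s)=0$ for every number $j\ge k$ of repetitions.

The operator $M(s)\otimes M(s)$ is bounded and self-adjoint. By the spectral theorem, there is a compactly supported signed measure $\sigma_s$ on $\mathbb R$ such that, for every $j\ge1$,
\[
D(s,\ldots,s)=\big\langle g\otimes g_0,\{M(s)\otimes M(s)\}^j(\beta\otimes1-1\otimes\beta)\big\rangle=\int x^j\sigma_s(dx).
\]
All moments of $x^k\sigma_s(dx)$ vanish, so $\sigma_s$ is concentrated at zero. The case $j=1$ now gives $D(s)=0$ for almost every $s$.

Since $G$ was arbitrary, $\E[F(S_{t+2})\mid X_0^{t+1}]$ is a function of $S_{t+1}$ under $\pi_1$. The law under $\pi$, restricted to $\{A_t=a,A_{t+1}=a'\}$, is absolutely continuous with respect to the law under $\pi_1$. By Lemma~\ref{lem:policy}(a), the same conclusion holds on this event under $\pi$. Letting $a$, $a'$ and $F$ vary proves the theorem. \qed

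\subsection{Proof of Theorem~\ref{thm:reversible}}

Suppose that the order is finite. By the spectral theorem and ergodicity, the semigroup converges strongly to the projection onto constants, in $L^2(m_a)$ and hence in $L^1(m_a)$. Lemma~\ref{lem:policy}(b) therefore reduces the problem to the stationary process under $a$. This process satisfies (C4), so by Theorem~\ref{thm:rigid} its records form a first-order Markov chain.

That chain is reversible, because the density $\langle1,M(s)M(s')1\rangle$ of two consecutive records is symmetric. Hence there is a positive measure $\varsigma$ on $[-1,1]$ with
\begin{equation}\label{eq:spec1}
\Cov(U_1,U_{1+j})=\int x^j\varsigma(dx),\qquad j\ge0.
\end{equation}
On the other hand, $\Cov\{f(Y_0),f(Y_u)\}=\int e^{-\theta u}\sigma(d\theta)$ for a positive measure $\sigma$ on $(0,\infty)$ with mass $\Var f(Y_0)>0$. Let
\[
\hat\alpha(\theta)=\int\cosh\{\theta(u-\tfrac12)\}\,\alpha(du).
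\]
Then $\hat\alpha(\theta)>1$ for $\theta>0$. Integrating the covariance over two periods and using the symmetry of $\alpha$ gives
\begin{equation}\label{eq:spec2}
\Cov(U_1,U_{1+j})=\int e^{-\theta j}\hat\alpha(\theta)^2\sigma(d\theta),\qquad j\ge1.
\end{equation}
By \eqref{eq:spec1} and \eqref{eq:spec2}, the measure $x\,\varsigma(dx)$ has the same moments as the image of $e^{-\theta}\hat\alpha(\theta)^2\sigma(d\theta)$ under $\theta\mapsto e^{-\theta}$. Both are finite and compactly supported, so they coincide. Therefore
\[
\Var U_1\ge\varsigma\big((0,1]\big)=\int\hat\alpha(\theta)^2\sigma(d\theta)>\Var f(Y_0),
\]
contrary to (C5). \qed

\subsection{Proof of Theorem~\ref{thm:signal}}

We use a transfer operator, as in the theory of random matrix products \citep{lepage}. Measuring forgetting by $2\times2$ minors follows \citet{atar}. Step 4 adapts the analysis of peripheral eigenvalues of positive maps in \citet{evans}.

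Fix $Q\ge1$. Let $\delta_j(\mu)$ be the mean squared difference between the conditional expectations of $\exp(i\mu^\top S_{t+1})$ given the last $j+1$ and the last $j$ pairs. Orthogonality of martingale increments and Jensen's inequality give
\begin{equation}\label{eq:delta}
\Gamma^{(k,q)}(\mu,0)=\sum_{j=k}^{k+q-1}\delta_j(\mu),\qquad
\Gamma^{(k,q)}(\mu,\nu)\le\sum_{j=k}^{k+q}\delta_j(\mu).
\end{equation}

Write $z=(a,s)$ and $M_z=M_a(s)$, and discard the $z$ with $M_z=0$. Divide $M_z$ by its largest row sum and multiply the reference measure by the same factor. All row sums then lie in $[\kappa,1]$, and the resulting measure $dz$ is finite. For a word $w=(z_1,\ldots,z_n)$ and a probability row vector $b$, put $M_w=M_{z_1}\cdots M_{z_n}$ and $F_w(b)=bM_w/(bM_w\one)$.

By (C6), the entries of $M_w\one$ are within a factor $\kappa$ of one another. Moreover, $F_w$ is $C\vartheta^n$-Lipschitz, where $\vartheta=1-\kappa^2$. This is the usual filter contraction \citep{delmoral}. Indeed, $F_w$ first reweights $b$ by $M_w\one$, which is a uniformly Lipschitz operation. It then applies $n$ stochastic matrices with entries $(M_z)_{yy'}h_{y'}/(M_zh)_y$, for positive vectors $h$. Any two rows of such a matrix are within a factor $\kappa^2$. In particular, \eqref{eq:delta} gives
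\begin{equation}\label{eq:forget}
R^{(k)}\le C\vartheta^{2k}.
\end{equation}

\medskip\noindent\emph{Step 1: the transfer operator.}
Let $\mathcal G=\sigma(X_{1-q}^0,S_1)$. Let $b$ and $b'$ be the conditional laws of $Y_1$ given $S_1$ and given $\mathcal G$. Define
\[
g_y=\E\big[\exp(i\nu^\top X_{-q})1\{Y_1=y\}\mid\mathcal G\big],\qquad
\beta_{\mu,a}(y)=\E\big[\exp(i\mu^\top S_1)\mid Y_0=y,A_0=a\big].
\]
Set $\xi=b\otimes g$ and $\chi_{\mu,a}=\one\otimes\beta_{\mu,a}-\beta_{\mu,a}\otimes\one$. Let $w$ consist of the $k-1$ pairs $(A_{j-1},S_j)$, $2\le j\le k$. By Bayes' formula, the conditional expectation inside $\Gamma^{(k,q)}$ equals
\begin{equation}\label{eq:bayes}
\frac{gM_w\beta_{\mu,A_k}}{b'M_w\one}-\frac{bM_w\beta_{\mu,A_k}}{bM_w\one}\cdot\frac{gM_w\one}{b'M_w\one}
=\frac{\xi(M_w\otimes M_w)\chi_{\mu,A_k}}{(bM_w\one)(b'M_w\one)}.
\end{equation}

We next remove the directions that the signal cannot see. Let $\mathcal U$ be the smallest complex space of rows that contains $\xi(M_u\otimes M_u)$ almost surely, for every $q\le Q$ and $\nu$ and almost every word $u$ of each length, including zero. Define a space $\mathcal V$ of columns in the same way from $(M_v\otimes M_v)\chi_{\mu,a}$. Finitely many indices and lengths already generate these spaces. By Fubini's theorem, both are invariant under almost every $M_z\otimes M_z$. Let $B_z$ be the induced matrix on
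\[
\mathcal H=\mathcal U/\{u\in\mathcal U:u\mathcal V=0\},
\]
in a fixed basis, and put $B_w=B_{z_1}\cdots B_{z_n}$. The numerator in \eqref{eq:bayes} is then $\xi B_w\chi_{\mu,A_k}$.

Let $\mathcal X$ be the compact set of triples $x=(b,b',\varpi)$, where $b,b'$ are laws on $\mathbb Y$ and $\varpi\ge\kappa$ is a law on actions. For $z=(a,s)$, put
\[
T_zx=\big(F_z(b),F_z(b'),\pi(\cdot\mid s)\big),\qquad
\omega_z(x)=\frac{\varpi(a)}{(bM_z\one)^2(b'M_z\one)}.
\]
Extend these to words by $T_{zw}=T_w\circ T_z$ and $\omega_{zw}(x)=\omega_z(x)\omega_w(T_zx)$. Then $\omega_w(x)$ is a product of action probabilities divided by $(bM_w\one)^2(b'M_w\one)$. Hence $\ln\omega_w$ is Lipschitz uniformly in $w$, and $T_w$ is $C\vartheta^n$-Lipschitz for words of length $n$. On Lipschitz matrix-valued functions on $\mathcal X$, define
\[
(\mathcal L\Phi)(x)=\int\omega_z(x)B_z\Phi(T_zx)B_z^*\,dz .
\]
Given $\mathcal G$, the density of $(w,A_k)$ is $b'M_w\one$ times the action probabilities. Thus \eqref{eq:bayes} yields
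\begin{equation}\label{eq:transfer}
\Gamma^{(k,q)}(\mu,\nu)=\E\big[\xi\,(\mathcal L^{k-1}\Phi_\mu)(b,b',\pi(\cdot\mid S_1))\,\xi^*\big],\qquad
\Phi_\mu(x)=\sum_a\varpi(a)\chi_{\mu,a}\chi_{\mu,a}^*.
\end{equation}
The vectors $\xi$ and the Lipschitz norms of $\Phi_\mu$ are uniformly bounded.

\medskip\noindent\emph{Step 2: comparison with the signal.}
With the Frobenius norm, put
\[
N_n=\sup_x\int_{|w|=n}\omega_w(x)\|B_w\|^2dw .
\]
This sequence is submultiplicative. Let $\rho=\lim N_n^{1/n}$. For some constants $C$ and $J$,
\begin{equation}\label{eq:sandwich}
R^{(n+1)}\le CN_n,\qquad N_n\le C\sum_{j=1}^JR^{(n+j)}.
\end{equation}
The first bound follows from \eqref{eq:transfer}. For the second, sum
\[
\E\iint\sum_a|\xi B_uBB_v\chi_{\mu,a}|^2\,du\,dv
\]
over the finitely many indices and lengths that generate $\mathcal U$ and $\mathcal V$. By the definition of $\mathcal H$, the result is a positive definite quadratic form in the matrix $B$. It therefore dominates a multiple of $\|B\|^2$. Take $B=B_w$, multiply by $\omega_w(x)$ and integrate over $w$. Since $u$ and $v$ have bounded lengths, $\omega_w(x)\le C\omega_{uwv}(x')$ for all $x,x'$. Equation \eqref{eq:transfer} now gives the second bound.

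By \eqref{eq:forget} and \eqref{eq:sandwich}, $\rho\le\vartheta^2<1$. Suppose that $\rho=0$. Since $\omega_w\ge\kappa^{|w|}$, the finite-dimensional linear map $\Psi\mapsto\int B_z\Psi B_z^*dz$ would have spectral radius zero and so be nilpotent. Applying its powers to the identity shows that $B_w=0$ for almost all long words. Then $\delta_j\equiv0$ for all large $j$, and the order is finite. Hence $\rho>0$.

\medskip\noindent\emph{Step 3: the spectral expansion and part 1.}
The Lipschitz bounds in Step 1 give
\[
\|\mathcal L^n\Phi\|_{\rm Lip}\le CN_n\big(\vartheta^n\|\Phi\|_{\rm Lip}+\|\Phi\|_\infty\big).
\]
Also $N_n=\sup_x\tr(\mathcal L^n\mathrm{Id})(x)$. So $\|\mathcal L^n\|\asymp N_n$, and $\mathcal L$ has spectral radius $\rho$.

We use the following theorem of \citet{hennion}. If a bounded operator maps the unit ball to a set that is totally bounded for a second norm $|\cdot|$, and $\|\mathcal L^n\Phi\|\le r_n\|\Phi\|+R_n|\Phi|$, then its essential spectral radius is at most $\liminf r_n^{1/n}$. By the Arzel\`a--Ascoli theorem, this applies with the supremum norm and gives the bound $\vartheta\rho$.

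The spectrum on the circle of radius $\rho$ thus consists of finitely many isolated eigenvalues of finite multiplicity. Let $r+1$ be the size of their largest Jordan block. In operator norm,
\begin{equation}\label{eq:expansion}
\mathcal L^n=n^r\rho^n\Big\{\sum_{\zeta\in\mathcal Z}\zeta^n\mathcal P_\zeta+o(1)\Big\},
\end{equation}
where $\mathcal Z$ is a finite nonempty subset of the unit circle, $\mathcal P_\zeta\ne0$, and $\mathcal L\mathcal P_\zeta=\zeta\rho\mathcal P_\zeta$. Composing with one spectral projection shows that the sum is bounded away from zero. Hence $N_n\asymp n^r\rho^n$.

Let $\bar\delta_j=\sup_\mu\delta_j(\mu)$. By \eqref{eq:delta} and \eqref{eq:sandwich},
\begin{equation}\label{eq:tail}
\sum_{j\ge k}\bar\delta_j\asymp k^r\rho^k.
\end{equation}
So $\rho$ and $r$ do not depend on $Q$. If $Q$ is large, then for every $k$ the terms with $j<k+Q$ make up at least half of this sum. Each of them is at most $R^{(k)}$ by \eqref{eq:delta}. Together with \eqref{eq:sandwich}, this proves part 1.

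\medskip\noindent\emph{Step 4: the set $\mathcal Z$.}
Assume the hypothesis of part 2. Tensor products, restrictions and quotients preserve diagonalizability with real eigenvalues, so almost every $B_z$ has this property. They also preserve nonnegativity of the eigenvalues.

Fix $\zeta\in\mathcal Z$ and choose $\Psi$ with $\Phi=\mathcal P_\zeta\Psi\ne0$. By \eqref{eq:expansion}, $\Phi$ is the Ces\`aro limit of $n^{-r}(\zeta\rho)^{-n}\mathcal L^n\Psi$. Let $\Theta$ be the Ces\`aro limit of $n^{-r}\rho^{-n}\mathcal L^n\mathrm{Id}$. It is positive semidefinite and satisfies $\mathcal L\Theta=\rho\Theta$. The Cauchy--Schwarz inequality gives, for rows $u,v$,
\[
|u\Phi(x)v^*|^2\le\|\Psi\|_\infty^2\,\{u\Theta(x)u^*\}\{v\Theta(x)v^*\}.
\]
Since $\omega_w(x)\le C\omega_w(x')$, the null space of $\Theta(x)$ does not depend on $x$. By the eigenvalue equation it is invariant under almost every $B_z$. Both forms descend to the quotient by this space, so we may assume that $\Theta$ is positive definite.

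For $(u,v)\ne0$, define
\[
\varphi(x,u,v)=u\Theta(x)u^*+v\Theta(x)v^*,\qquad h(x,u,v)=\frac{u\Phi(x)v^*}{\varphi(x,u,v)}.
\]
The function $h$ is continuous and unchanged by rescaling $(u,v)$. Choose $(x,u,v)$ maximizing $|h|$, and let $h_0\ne0$ be the value of $h$ there. The two eigenvalue equations express $\zeta^nh_0$ as an average of $h(T_wx,uB_w,vB_w)$ over words of length $n$, with weights proportional to $\omega_w(x)\varphi(T_wx,uB_w,vB_w)$. By maximality,
\[
(uB_w)\Phi(T_wx)(vB_w)^*=\zeta^nh_0\,\varphi(T_wx,uB_w,vB_w)
\]
for almost every such word. Apply Lemma~\ref{lem:diagonal} to $z\mapsto(M_z,\pi(\cdot\mid s),B_z)$. For almost every $z$, the identity then holds with $w=(z,\ldots,z)$ and every $n$.

Because $\mathcal L\Theta=\rho\Theta$, we can choose such a $z$ with $(uB_z,vB_z)\ne0$. Since $B_z$ is diagonalizable with real eigenvalues, $(uB_z^{2n},vB_z^{2n})$ converges to a nonzero limit after normalization. The points $T_z^nx$ converge by contraction. It follows that $\zeta^{2n}$ converges, so $\zeta=\pm1$. If the eigenvalues are nonnegative, the same argument works along all $n$ and gives $\zeta=1$.

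\medskip\noindent\emph{Step 5: parts 2 and 3.}
By \eqref{eq:transfer}, \eqref{eq:expansion} and Step 4, the quantity $\Gamma^{(k,q)}(\mu,\nu)/(k^r\rho^k)$ converges along each parity class, uniformly in $q\le Q$, $\mu$ and $\nu$. Taking suprema gives limits $C_0,C_1\ge0$. They coincide when $\mathcal Z=\{1\}$.

The same convergence holds for $\bar\delta_k/(k^r\rho^k)$, and by \eqref{eq:tail} at least one of its two limits is positive. For $Q\ge2$, \eqref{eq:delta} gives $R^{(k)}\ge\max(\bar\delta_k,\bar\delta_{k+1})$. Hence both $C_0$ and $C_1$ are positive. \qed

\subsection{Proof of Theorem~\ref{thm:estimator}}

Let $b=\max_{k\ge1}(R^{(k)})^\eta>0$ and
\[
\Omega(k)=\frac{(R^{(k)})^\eta+bc}{(R^{(k-1)})^\eta+bc}.
\]
We have $\tilde c/c\to b$ in probability, and $u\mapsto\ln(u^\eta+b)$ is uniformly continuous on $[0,\infty)$. The accuracy assumption therefore gives $\tilde\Omega^{(k)}/\Omega(k)\to1$ in probability, uniformly over $k\le K$. Also $k_c\sim\ln(1/c)/\{\eta\ln(1/\rho)\}$, so $k_c=o(K)$.

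By Theorem~\ref{thm:signal}(2), for small $c$ and all $j\ge0$,
\[
\sup_{k\ge k_c+j}(R^{(k)})^\eta\le Cc\,\rho^{\eta j/2}.
\]
Thus $\Omega(k)$ is uniformly close to one for $k>k_c+j$ when $j$ is a large constant. Hence $\hat k_\tau\le k_c+j$ with probability tending to one.

Now take $k=k_c-j$ with $j$ fixed. For small $c$ we have $(R^{(k)})^\eta\ge c\rho^{-\eta j}/C$, where $C$ does not depend on $j$. Moreover $R^{(k)}/R^{(k-2)}\to\rho^2$. So $\Omega(k)\Omega(k-1)$ is eventually as close to $\rho^{2\eta}$ as we wish, provided $j$ is large. If $\rho^\eta<\tau$, one of the two factors is below $\tau$ by a fixed margin. Then $\hat k_\tau\ge k_c-j-1$ with probability tending to one.

Finally, $\Omega(k)\ge\min\{1,(R^{(k)}/R^{(k-1)})^\eta\}$. If $C_0=C_1$ and $\rho^\eta>\tau$, this exceeds $\tau$ by a fixed margin for all large $k$. Hence $\hat k_\tau=O_p(1)$. \qed

\section{Supplement of Section~\ref{sec:examples}}\label{app:examples}

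Let $V$ be a stationary Ornstein--Uhlenbeck process with covariance $e^{-\theta|u|}$, and put $x=e^{-\theta}$. Its period averages have covariance $v_1x^{|j|}-v_01\{j=0\}$ at lag $j$, where
\[
v_1=\frac{2(\cosh\theta-1)}{\theta^2},\qquad v_0=\frac{2(\sinh\theta-\theta)}{\theta^2},\qquad 0<v_0<v_1 .
\]
Adding Gaussian noise of variance $v_0$ leaves the covariance $v_1x^{|j|}$. This verifies Model 2.

For Model 1, let $Z^+$ and $Z^-$ be stationary solutions of
\[
d\dot Z=-\{2\theta\dot Z+(\theta^2+\omega^2)Z\}\,du+\sigma\,dW
\]
with $\omega=2\pi$ and $\omega=\pi$ respectively, scaled to unit variance. Their covariance function is $e^{-\theta|u|}\{\cos\omega u+(\theta/\omega)\sin\omega|u|\}$, which equals $(\pm x)^{|j|}$ at integer lags. The period average of $\dot Z^\pm$ is an increment of $Z^\pm$. Take $V$, $Z^+$ and $Z^-$ independent. The averages of $V+\sqrt{p_+}\,\dot Z^++\sqrt{p_-}\,\dot Z^-$ then have covariance
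\[
\Big\{v_1-p_+\frac{(1-x)^2}{x}\Big\}x^{|j|}+p_-\frac{(1+x)^2}{x}(-x)^{|j|}+\Big\{(p_+-p_-)\frac{1-x^2}{x}-v_0\Big\}1\{j=0\}.
\]
Choose the positive weights
\[
p_-=\frac{x}{2(1+x^2)}\Big(v_1-v_0\frac{1-x}{1+x}\Big),\qquad p_+=p_-+\frac{v_0x}{1-x^2}.
\]
The last term of the covariance vanishes, and the first two coefficients agree. The result is a positive multiple of $x^{|j|}+(-x)^{|j|}$, which is the covariance of the Gaussian recursion $S_t=x^2S_{t-2}+\varepsilon_t$. It remains to take $x^2=4/5$.

In Model 3, the records $S_{t-1}$ and $S_t$ almost surely share exactly one value, namely $Y_{t-1}$. They therefore determine $Y_t$, so the order is at most two. Given $S_t$ alone, $Y_t$ is equally likely to be either of its two values, and $S_{t+1}$ reveals which. So the order is not one.

\end{document}
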